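\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcU}{\mathcal U}
\newcommand{\ett}{\mathbf 1}

\begin{document}

\title{Optimal Switching of SDDEs with Controlled Volatility on a Time Grid: First Order up to Logarithms for Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon optimal switching of a stochastic delay differential equation driven by a Brownian motion. The present and delayed values of both the state and the mode may enter the drift and the volatility, and the volatility may be degenerate. We show that restricting the interventions to a grid of mesh $h$ costs at most $Ch\log^p(1/h)$. We assume bounded $C^{1,1}$ coefficients, a bounded Lipschitz semiconvex running reward, a $C^{1,1}$ terminal reward, constant positive switching costs with a strict triangle inequality, and a $1/2$-H\"older initial segment that contains no switch. If the volatility does not depend on the delayed mode, the no-free-loop condition suffices and the past modes may be arbitrary. Examples show that the order one cannot be improved, that the loss can be of order $\sqrt h$ for Lipschitz rewards, and that in general the bound is not uniform over the past switching times.
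\end{abstract}

\section{Introduction}
In an optimal switching problem an operator moves a system between finitely many modes and pays a cost for each move. The problem goes back to the valuation of natural resources~\cite{BS} and is widely used for power production~\cite{CL}. Existence of an optimal control was obtained by means of Snell envelopes in~\cite{DHP}. Perninge~\cite{P} extended this method to rewards that depend on the whole control trajectory, and applied it to stochastic delay differential equations (SDDEs) with controlled volatility. An extension to impulse control is given in~\cite{JP}.

The paper~\cite{P} leaves the numerical approximation of these problems open, and suggests regression Monte Carlo~\cite{CL} and Markov chain approximations~\cite{Ku}. Both methods begin by restricting the interventions to a grid. Rounding the intervention times to a grid is also the main device in the existence proof of~\cite{P}, where no rate is obtained. Since the state of a problem with memory contains the past switching times, it is important to know how many dates are needed.

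For problems without delay, the loss caused by a grid of mesh $h$ is at most of order $h^{1/2}$, up to small corrections, when the data are Lipschitz. This was shown in~\cite{GKP} for controlled diffusions and in~\cite{CEK,CR} for obliquely reflected backward equations. To our knowledge, no better order is available when the switching enters the volatility. First order is known for optimal stopping of an uncontrolled diffusion with a semiconvex obstacle~\cite{BP}, and for penalty approximations of stationary finite dimensional impulse control problems with semiconcave data~\cite{RZ}. For control problems without switching costs, smaller exponents were obtained in~\cite{Kr,JPR} and, with delay, in~\cite{FN}.

In the present work we consider the equation
\begin{equation}\label{eq:sdde}
dX_t=a(t,\xi_t,\xi_{t-\delta},X_t,X_{t-\delta})dt+\sigma(t,\xi_t,\xi_{t-\delta},X_t,X_{t-\delta})dW_t,
\end{equation}
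where $\xi_t$ is the mode at time $t$. This is the model of~\cite[Section 5]{P} when there is no Poisson part and an intervention changes only the mode. Our main result, Theorem~\ref{thm:main}, states that the loss is at most $Ch\log^p(1/h)$. It requires bounded and smooth coefficients, regular rewards and initial data (Assumption~\ref{ass:data}), a strict triangle inequality for the costs (Assumption~\ref{ass:tri}), and a constant mode before time zero. No ellipticity is needed, and the grid need not be related to $\delta$. Thus about $1/\varepsilon$ dates suffice for accuracy $\varepsilon$, rather than $1/\varepsilon^2$. Theorem~\ref{thm:second} removes the last two requirements when $\sigma$ does not depend on $\xi_{t-\delta}$.

To see the difficulty, suppose that a switch is made $h$ too late. The state then receives noise of size $\sqrt h$ from the old mode and misses noise of the same size from the new one. The extra noise costs $O(h)$ because the value function is semiconvex. The missing noise can cost $\sqrt h$ at a convex kink of the value function, and such kinks occur for smooth data. Without delay one can recover this noise by shifting the rest of the strategy in time. In~\eqref{eq:sdde} such a shift changes $X_{t-\delta}$, and hence the volatility, by about $\sqrt h$ throughout an interval of length $\delta$, so nothing is gained. Moreover, every switch has an \emph{echo}: a time $\delta$ later the volatility jumps. Just before an echo the error in the value function can really be of order $\sqrt h$ (Proposition~\ref{prop:ex2}). The main result therefore cannot follow from an estimate that is uniform in the state.

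The proof has three ingredients. First, we show that, up to logarithms, the value function is Lipschitz in time as long as no echo is imminent. Second, we show that a small amount of noise can be moved from the beginning of an interval to its end at a nearly linear cost, however short the interval is. Third, we construct a control that deliberately waits longer at early switches than at late ones. An echo is then postponed by at least as much as any switch just before it, which returns the missing noise. Freezing the coefficients on dyadic scales is borrowed from the perturbative proof of Schauder estimates (see~\cite{Ca}). Freezing a final step to expose a Gaussian variable is an idea of~\cite{FP}, and our bound on the cost of not switching is a version of the Lewy--Stampacchia inequality~\cite{LS}.

Section~\ref{sec:prel} contains the problem, the assumptions and the basic properties of the value function. In Section~\ref{sec:noise} we prove two estimates on removing and moving noise. Regularity in time is established in Section~\ref{sec:time}, and the error bounds in Section~\ref{sec:grid}. Section~\ref{sec:ex} shows in what sense the results are sharp.

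\section{Preliminaries}\label{sec:prel}
Fix $T,\delta>0$ and a finite set $\mcI$ of $m\geq2$ modes. Let $W$ be a $d$-dimensional Brownian motion with completed natural filtration $(\mcF_t)_{t\geq0}$.

\subsection{Problem formulation}
A control $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$ consists of an a.s.\ finite non-decreasing sequence of stopping times in $[0,T]$ and $\mcF_{\tau_j}$-measurable modes $\beta_j\neq\beta_{j-1}$, where $\beta_0=b_0$ is given. We write $\mcU$ for the set of controls and $\xi$ for the right-continuous mode process. On $[-\delta,0)$ the mode is a given step function. The $\R^d$-valued process $X$ solves~\eqref{eq:sdde} with $X=\chi$ on $[-\delta,0]$, and the reward is
\[
J(u):=\E\Big[\int_0^Tf(t,\xi_t,\xi_{t-\delta},X_t,X_{t-\delta})dt+g(X_T)-\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}\Big].
\]
The last two arguments of $a$, $\sigma$ and $f$ are called the space variables.

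\begin{ass}\label{ass:data}
The following hold, with bounds that are uniform in the remaining variables.
\begin{enumerate}[(i)]
\item The Borel functions $a$ and $\sigma$ are bounded and have bounded Lipschitz first derivatives in the space variables. Moreover, $\sigma$ is $1/2$-H\"older in $t$.
\item The Borel function $f$ is bounded, and it is Lipschitz and semiconvex in the space variables. The function $g$ has a bounded Lipschitz gradient.
\item The initial segment $\chi$ is $1/2$-H\"older.
\item The costs $c_{b,b'}$ are non-negative constants, and every loop of switches costs at least $\epsilon>0$.
\end{enumerate}
\end{ass}

This assumption is in force throughout, unless we say otherwise. The next one, which is customary in work on discretization (see~\cite{GKP,CEK}), is used only where stated. We put $c_{b,b}:=0$.

\begin{ass}\label{ass:tri}
We have $c_{b,b'}>0$ for $b\neq b'$, and there is a $\kappa>0$ such that $c_{b,b'}+c_{b',b''}\geq c_{b,b''}+\kappa$ whenever $b'\notin\{b,b''\}$.
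\end{ass}

Let $\Pi$ be a partition of $[0,T]$ with mesh at most $h\leq1/3$, and let $\mcU^\Pi$ be the set of controls with all $\tau_j\in\Pi$.

\medskip\noindent\textbf{Problem 1.} Estimate $V^*-V^\Pi$, where $V^*:=\sup_{u\in\mcU}J(u)$ and $V^\Pi:=\sup_{u\in\mcU^\Pi}J(u)$.\medskip

We write $\lambda:=\log(1/h)$. The letter $C$ denotes a positive constant that depends only on $T,\delta,d,m$, the costs and the bounds in Assumption~\ref{ass:data}. We write $A\lesssim B$ if $A\leq C\lambda^pB$ for some $p$ that depends only on $T/\delta$ and $m$.

\subsection{The value function}
For $t>T$ we keep $a$ and $\sigma$ at their values at $T$ and put $f=0$. Only times up to $T+2\delta$ will occur. We use the following notation.
\begin{itemize}
\item A \emph{state} is a quadruple $z=(t,b,x,\eta)$. Here $b$ is the current mode, the path $x:[-\delta,t]\to\R^d$ is c\`adl\`ag, and the mode history $\eta:[-\delta,t)\to\mcI$ is a right-continuous step function.
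\item $V(z)$ is the value of the problem started from $z$. For $t\geq T$ we put $V(z):=g(x_t)$. Note that $V(z)$ does not depend on the values of $x$ and $\eta$ before $t-\delta$.
\item $z^\beta$ is $z$ with the current mode replaced by $\beta$.
\item $z+r$ is the state at time $t+r$ obtained by continuing $x$ by the constant $x_t$ and $\eta$ by $b$.
\item $Z^z_s$, $s\geq t$, is the random state reached from $z$ when no switch is made.
\item An \emph{It\^o continuation} of $x$ is a process that equals $x$ up to time $t$ and is thereafter an It\^o process whose drift and volatility obey the bounds of $a$ and $\sigma$.
\item $\|x\|_t^2:=|x_t|^2+\int_{t-\delta}^t|x_s|^2ds$.
\end{itemize}

\begin{lem}\label{lem:basic}
Let $z=(t,b,x,\eta)$ be a state.
\begin{enumerate}[(i)]
\item Both $V(z)$ and the expected reward of never switching are within $C(T-t)^+$ of $g(x_t)$.
\item $|V(z)-V(t,b,x',\eta')|\leq C\|x-x'\|_t+C\,\mathrm{Leb}\{\eta\neq\eta'\}^{1/2}$. If $\sigma$ does not depend on the delayed mode, the exponent $1/2$ can be replaced by $1$.
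\item Let $r\leq\delta$, let $X$ be an It\^o continuation of $x$, and let $\bar x$ be its constant continuation. For any fixed mode $\beta$ and mode history $\eta'$,
\[
\E\big[V(t+r,\beta,X,\eta')\big]\geq V(t+r,\beta,\bar x,\eta')-Cr.
\]
\end{enumerate}
Statements (ii) and (iii) remain true if switching is forbidden before a given time.
\end{lem}

\noindent\emph{Proof.} For (i), expand $g$ to first order at $x_t$ and use that $f$ is bounded and the costs are non-negative. For (ii), apply the same control to both states. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give the stated bound for the $L^2$-norm of the maximal distance between the two solutions after time $t$, uniformly in the control.

For (iii), fix a control and let $X^\pm$ and $X^0$ be the solutions when the present value of the path is changed by $\pm y$ and by $0$. The same inequalities give $\E\sup|X^+-X^-|^4\leq C|y|^4$. Since the coefficients have Lipschitz derivatives, they then give $\E\sup|X^++X^--2X^0|^2\leq C|y|^4$. The reward of each control is thus semiconvex in the present value, with a common constant, and so is any supremum of such rewards. Now replace $X$ by $\bar x$ on $[t,t+r)$. By (ii) this costs $Cr$ in expectation. As $X_{t+r}-x_t$ has mean and second moment of order $r$, Jensen's inequality completes the proof.\qed\medskip

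The continuity in (ii) is uniform in the control, so the usual pasting argument gives the dynamic programming principle at deterministic times. We define the \emph{margin}
\[
\mu(z):=V(z)-\max_{\beta\neq b}\big(V(z^\beta)-c_{b,\beta}\big)\geq0.
\]
We call $z$ a \emph{contact state} if $t<T$ and $\mu(z)=0$. Its \emph{target} is the smallest maximizing $\beta$.

\begin{lem}\label{lem:holder}
Let $z'$ be a state at time $t+r$, $r\leq\delta$, with the same current mode as $z$, whose path $x'$ and mode history extend those of $z$. Then
\[
|V(z')-V(z)|+|\mu(z')-\mu(z)|\leq C\Big(\sqrt r+\sup_{t\leq s\leq t+r}|x'_s-x_t|\Big).
\]
\end{lem}

\noindent\emph{Proof.} It suffices to treat $V$. By Lemma~\ref{lem:basic} we may assume that $z'=z+r$ and $t+r\leq T$. Apply dynamic programming on $[t,t+r]$ and replace the state reached by $(z+r)^\beta$, where $\beta$ is its mode. This causes an expected error of at most $C\sqrt r$. The quantity $V((z+r)^\beta)$ minus the costs paid is at most $V(z+r)$, with equality if no switch is made.\qed\medskip

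Hence $V(Z^z_s)$ is continuous in $s$, and dynamic programming extends to stopping times. It says that $V(Z^z_s)+\int_t^sf$ is the Snell envelope of
\[
\int_t^sf+\ett_{[s<T]}(V-\mu)(Z^z_s)+\ett_{[s=T]}V(Z^z_T),\qquad t\leq s\leq T,
\]
which is the recursion for the verification family in~\cite{P}. This obstacle is continuous except for a non-negative jump at $T$. Let $\tau(z)$ be the first time at which $Z^z$ is a contact state, with $\tau(z)=\infty$ if there is none. By the theory of optimal stopping~\cite{EK}, the envelope is a supermartingale on $[t,T]$ and a martingale on $[t,\tau(z)\wedge T]$. Under Assumption~\ref{ass:tri} it is optimal to switch to the target at each successive contact time. Since $g$ has a bounded Lipschitz gradient, we have for all $t$ and all $r\leq\delta$ that
\begin{equation}\label{eq:dpp}
V(z)\geq\E[V(Z^z_{t+r})]-Cr,\qquad\big|V(z)-\E[V(Z^z_{\tau(z)\wedge(t+r)})]\big|\leq Cr.
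\end{equation}
The effect of not switching for a time $r$ is measured by
\[
D_r(z):=\big|V(z)-\E[V(Z^z_{t+r})]\big|.
\]

\begin{lem}\label{lem:margin}
Let $r\leq\delta$.
\begin{enumerate}[(i)]
\item $D_r(z)\leq C\sqrt r$ for every state $z$.
\item Suppose that $\mu(z)\geq\vartheta>0$. Along any It\^o continuation with unchanged current mode, the probability that the margin falls to $\vartheta/2$ within time $r$ is at most $Ce^{-1/(Cr)}$. Moreover, $D_r(z)\leq Cr$. Here $C$ also depends on $\vartheta$.
\item Under Assumption~\ref{ass:tri}, a contact state $z$ with target $\beta$ satisfies $\mu(z^\beta)\geq\kappa$ and $T-t\geq1/C$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Statements (i) and (ii) follow from Lemma~\ref{lem:holder}, the exponential martingale inequality and~\eqref{eq:dpp}. For (iii), if $b''\neq\beta$, then
\[
V(z^{b''})-c_{\beta,b''}\leq V(z)+c_{b,b''}-c_{\beta,b''}=V(z^\beta)-c_{b,\beta}+c_{b,b''}-c_{\beta,b''}\leq V(z^\beta)-\kappa.
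\]
Also $c_{b,\beta}=V(z^\beta)-V(z)\leq C(T-t)$.\qed\medskip

Finally, we measure the roughness of a state by
\[
\rho(z):=1+\sup_{-\delta\leq s,s'\leq t}\frac{|x_s-x_{s'}|}{\sqrt{|s-s'|+h}}.
\]
Along an It\^o continuation, $\rho$ increases by at most the corresponding supremum $\Xi$ over $s,s'\geq t$. The exponential inequality and a union bound over the $O(h^{-2})$ intervals with endpoints in $t+h\mathbb Z$ give
\begin{equation}\label{eq:Xi}
\Prob\big[\Xi>C(\sqrt\lambda+y)\big]\leq Ce^{-y^2},\qquad y\geq0.
\end{equation}
In particular $\E[\Xi^2]\lesssim1$.

\section{Removing and moving noise}\label{sec:noise}
Both estimates in this section use the following fact. If $|\Delta|\leq r/4$, the density of $N(0,(r+\Delta)I)$ with respect to $N(0,rI)$ has second moment $(1-\Delta^2/r^2)^{-d/2}$. Its distance from $1$ in $L^2$ is therefore at most $C|\Delta|/r$. With $P_r\phi(\zeta):=\E[\phi(\zeta+W_r)]$, this gives
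\begin{equation}\label{eq:gauss}
|P_{r+\Delta}\phi(0)-P_r\phi(0)|\leq C\frac{|\Delta|}r\,\E\big[\phi(W_r)^2\big]^{1/2}.
\end{equation}

For $0<R\leq\delta$ we call $z=(t,b,x,\eta)$ \emph{$R$-quiet} if $\eta$ is constant on $[t-\delta,t-\delta+R)$. Let $\sigma_z:=\sigma(t,b,\eta_{t-\delta},x_t,x_{t-\delta})$. For $s>0$ and $\zeta\in\R^d$, let $z(s,\zeta)$ be the state $z+s$ with the path on $[t,t+s]$ replaced by the straight line from $x_t$ to $x_t+\sigma_z\zeta$. For $s=0$ we allow only $\zeta=0$, put $z(0,0):=z$ and read $|\zeta|^2/s$ as zero. Note that
\begin{equation}\label{eq:rhoz}
\rho(z(s,\zeta))\leq C\rho(z)(1+|\zeta|^2/s).
\end{equation}

\begin{lem}\label{lem:remove}
Let $z$ be $R$-quiet, and suppose that
\begin{equation}\label{eq:hyp}
D_r(z(s,\zeta))\leq Ar(1+|\zeta|^2/s)\qquad\text{whenever }0\leq s\leq r\text{ and }h\leq r\leq R/4.
\end{equation}
Then, for $0\leq\Delta\leq\delta$,
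\[
|V(z)-V(z+\Delta)|\leq C\big(\lambda(A+\rho(z))+R^{-1/2}\big)(\Delta+h).
\]
If $\sigma$ does not depend on the delayed mode, $z$ need not be quiet.
\end{lem}

\noindent\emph{Proof.} If $R<16(\Delta+h)$, the claim follows from Lemma~\ref{lem:holder}. Assume the contrary, and put $v(s,\zeta):=V(z(s,\zeta))$ and $B:=A+\rho(z)$.

Take $s$ and $r$ as in~\eqref{eq:hyp}, and start the equation from $z(s,\zeta)$ without switching. On $[t+s,t+s+r]$ the delayed mode is constant and the delayed path is a part of $x$. The volatility is therefore within $C(\rho(z)\sqrt r+|\zeta|)$ of $\sigma_z$ in $L^2(\Prob)$. This is the only use of quietness. It follows that the endpoint of the solution is within $C(\rho(z)r+|\zeta|\sqrt r)$ of that of $z(s+r,\zeta+W_{t+s+r}-W_{t+s})$ in $L^2(\Prob)$. Before the endpoint, the two paths differ by $C(|\zeta|+\sqrt r)$ in $L^2(\Prob)$ on an interval of length at most $2r$. Lemma~\ref{lem:basic}(ii) and~\eqref{eq:hyp} thus give
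\begin{equation}\label{eq:heat}
\big|v(s,\zeta)-P_rv(s+r,\cdot)(\zeta)\big|\leq CBr(1+|\zeta|^2/s).
\end{equation}

Let $r_k:=2^{-k}R/4$, and choose $K\leq C\lambda$ with $4(\Delta+h)\leq r_K<8(\Delta+h)$. For $s\in\{0,\Delta\}$ and $0\leq k\leq K$, put
\[
w_k(s):=P_{r_k-s}v(r_k,\cdot)(0).
\]
For $k\geq1$ we have $w_k(s)-w_{k-1}(s)=P_{r_k-s}\phi_k(0)$, where $\phi_k:=v(r_k,\cdot)-P_{r_k}v(2r_k,\cdot)$. By~\eqref{eq:heat}, the $L^2$-norm of $\phi_k(W_{r_k})$ is at most $CBr_k$. Hence~\eqref{eq:gauss} yields
\[
\big|(w_k-w_{k-1})(\Delta)-(w_k-w_{k-1})(0)\big|\leq CB\Delta.
\]
Since $v(r_0,\cdot)$ is Lipschitz, we have $|w_0(\Delta)-w_0(0)|\leq C(\sqrt{r_0}-\sqrt{r_0-\Delta})\leq C\Delta R^{-1/2}$. Finally,~\eqref{eq:heat} gives $|v(s,0)-w_K(s)|\leq CB(\Delta+h)$ for both values of $s$. Adding these estimates proves the lemma.\qed\medskip

The term $R^{-1/2}$ comes from the largest scale, where the total variance is reduced. The next lemma shows that it disappears if the lost time is added at the end of the interval.

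\begin{lem}\label{lem:move}
Let $s>0$ and $\Delta\geq h$, with $s+\Delta\leq\delta$. Consider an ordinary stochastic differential equation on $[0,s+\Delta]$ whose coefficients $\bar a$ and $\bar\sigma$ are bounded by $C$ and $C$-Lipschitz in space. Suppose that, for some $\rho\geq1$,
\[
|\bar\sigma(t,x)-\bar\sigma(t',x)|\leq\rho\sqrt{|t-t'|+h}.
\]
Let $\bar X$ be the solution on $[0,s]$ started from $x_0$. Let $\tilde X$ equal $x_0$ on $[0,\Delta]$ and solve the equation on $[\Delta,s+\Delta]$. Let $\tilde X^\flat$ be the path on $[0,s]$ that equals $\tilde X$ on $[0,s)$ and has the endpoint $\tilde X_{s+\Delta}$. If $G$ is $1$-Lipschitz for the norm $\|\omega\|^2:=|\omega_s|^2+\int_0^s|\omega_t|^2dt$, then
\[
\big|\E[G(\bar X)]-\E[G(\tilde X^\flat)]\big|\leq C\lambda\rho\Delta.
\]
\end{lem}

\noindent\emph{Proof.} Let $r_k:=2^{-k}s$. Let $K$ be the largest $k\geq0$ with $r_k\geq4\Delta$, or $K:=0$ if there is none. We define paths $Y^0,\ldots,Y^K$ on $[0,s]$. The path $Y^0$ equals $x_0$ on $[0,s)$ and ends at $x_0+\bar\sigma(0,x_0)W_s$. For $k\geq1$ and $r=r_k$, put
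\[
\zeta:=W_r,\qquad\zeta':=W_s-W_{s-r}.
\]
The path $Y^k$ equals $x_0$ on $[0,r)$, jumps to $x_0+\bar\sigma(0,x_0)\zeta$ at time $r$, and solves the equation on $[r,s-r]$. It is constant on $[s-r,s)$ and ends at $Y^k_{s-r}+\bar\sigma(s-r,Y^k_{s-r})\zeta'$. We define $\tilde Y^k$ in the same way, with $\zeta$ and $\zeta'$ replaced by
\[
\tilde\zeta:=W_r-W_\Delta,\qquad\tilde\zeta':=W_{s+\Delta}-W_{s-r}.
\]
For $k=0$ we replace $W_s$ by $W_{s+\Delta}-W_\Delta$. Thus $\tilde Y^0$ and $Y^0$ have the same law.

The one-step estimate in the previous proof and Lipschitz stability of the equation give
\begin{equation}\label{eq:strong}
\E\big[\|Y^k-\bar X\|^2\big]^{1/2}\leq C\rho(r_k+\Delta),\qquad\E\big[\|\tilde Y^K-\tilde X^\flat\|^2\big]^{1/2}\leq C\rho\Delta.
\end{equation}
For $1\leq k\leq K$, the variable $H_k:=G(Y^k)-G(Y^{k-1})$ therefore has $L^2$-norm at most $C\rho r_k$. It is a function of three independent objects: $\zeta$, $\zeta'$ and the increments of $W$ on $[r_k,s-r_k]$. The variable $\tilde H_k:=G(\tilde Y^k)-G(\tilde Y^{k-1})$ is the same function of $\tilde\zeta$, $\tilde\zeta'$ and these increments. Only two variances have changed, from $r_k$ to $r_k-\Delta$ and $r_k+\Delta$. The density of the new law is within $C\Delta/r_k$ of $1$ in $L^2$, so $|\E\tilde H_k-\E H_k|\leq C\rho\Delta$. We sum over the at most $C\lambda$ values of $k$ and use~\eqref{eq:strong} with $k=K$, where $r_K<8\Delta$.\qed

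\section{Regularity in time}\label{sec:time}
To apply Lemma~\ref{lem:remove} near a contact state, we need to know the cost of postponing a switch. Let $z$ be a contact state with target $\beta$. By Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:post}
\begin{split}
V(z)-\E\big[V((Z^z_{t+\Delta})^\beta)-c_{b,\beta}\big]\leq{}&\big[V(z^\beta)-V(z^\beta+\Delta)\big]\\
&+\big[V(z^\beta+\Delta)-V((z+\Delta)^\beta)\big]+C\Delta.
\end{split}
\end{equation}
The first bracket is the cost of the missing noise, and the second is the cost of postponing the echo. Since $\mu\geq0$, the first inequality in~\eqref{eq:dpp} shows that $D_\Delta(z)$ is at most $C\Delta$ plus the positive part of the right hand side. For a general state,~\eqref{eq:dpp} and the strong Markov property give, with $\tau=\tau(z)$,
\begin{equation}\label{eq:LS}
D_r(z)\leq Cr+\E\big[\ett_{[\tau<t+r]}D_{t+r-\tau}(Z^z_\tau)\big].
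\end{equation}

\begin{prop}\label{prop:time}
Under Assumption~\ref{ass:tri}, every $R$-quiet state $z$ satisfies
\begin{equation}\label{eq:time}
|V(z)-V(z+\Delta)|\lesssim\rho(z)R^{-1/2}(\Delta+h),\qquad0\leq\Delta\leq\delta.
\end{equation}
\end{prop}

\noindent\emph{Proof.} We first treat states that are far from contact. The remaining ones are handled by backward induction over intervals of length $\delta$.

\medskip\noindent\textbf{Step 1} Suppose that $\mu(z)\geq\kappa$. If $\sqrt s+|\zeta|$ is below a small constant, then $\mu(z(s,\zeta))\geq\kappa/2$, and Lemma~\ref{lem:margin}(ii) gives $D_r(z(s,\zeta))\leq Cr$. Otherwise Lemma~\ref{lem:margin}(i) gives, for $s\leq r$,
\[
D_r(z(s,\zeta))\leq C\sqrt r(\sqrt s+|\zeta|)\leq Cr(1+|\zeta|^2/s).
\]
Hence~\eqref{eq:hyp} holds with $A=C$, and~\eqref{eq:time} follows for such states.

\medskip\noindent\textbf{Step 2} The estimate~\eqref{eq:time} is trivial at times $t\geq T$. Suppose that it holds at all times $t\geq t_*+\delta$. We show that an $R$-quiet contact state $z$ at a time $t\geq t_*$ satisfies
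\begin{equation}\label{eq:contact}
D_\Delta(z)\lesssim\rho(z)R^{-1/2}(\Delta+h),\qquad0\leq\Delta\leq\delta/4.
\end{equation}
Let $\beta$ be the target. As $\mu(z^\beta)\geq\kappa$, Step 1 bounds the first bracket in~\eqref{eq:post}. For the second, put $y:=z^\beta+\Delta$ and $y':=(z+\Delta)^\beta$. These states differ only in their mode history on $[t,t+\Delta)$. If $t+\delta\geq T$, they have the same value, so suppose that $t+\delta<T$. By Lemma~\ref{lem:margin}(i) we may also suppose that $\Delta$ is so small that $\mu(y)\geq\kappa/2$.

Apply the optimal control for $y$ to both states until time $t+\delta$. The paths and rewards are the same, and the resulting states $Y$ and $Y'$ still differ only on $[t,t+\Delta)$. By dynamic programming,
\[
V(y)-V(y')\leq\E[V(Y)-V(Y')].
\]
By~\eqref{eq:dpp} and Lemma~\ref{lem:basic}(iii),
\[
V(Y')\geq V(Y'+\Delta)-C\Delta=V(Y+\Delta)-C\Delta,
\]
where the equality holds because the history before $t+\Delta$ is irrelevant at time $t+\delta+\Delta$. The state $Y$ is $R'$-quiet with $R':=(\tau(y)-t)\wedge\delta$, and $\E[1/R']\leq C$ by Lemma~\ref{lem:margin}(ii). The induction hypothesis, the Cauchy--Schwarz inequality and~\eqref{eq:Xi} now give
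\[
V(y)-V(y')\lesssim\E\big[\rho(Y)(R')^{-1/2}\big](\Delta+h)\lesssim\rho(z)(\Delta+h).
\]
This proves~\eqref{eq:contact}.

\medskip\noindent\textbf{Step 3} Let $z$ be any $R$-quiet state at a time $t\geq t_*$, and take $s$ and $r$ as in~\eqref{eq:hyp}. All states reached from $z(s,\zeta)$ within time $r$ are $R/2$-quiet. Combining~\eqref{eq:LS}, \eqref{eq:contact}, \eqref{eq:Xi} and~\eqref{eq:rhoz}, we obtain~\eqref{eq:hyp} with $A\lesssim\rho(z)R^{-1/2}$. Lemma~\ref{lem:remove} gives~\eqref{eq:time} at all times $t\geq t_*$. The induction ends after $\lceil T/\delta\rceil$ steps, each of which costs a fixed power of $\lambda$.\qed\medskip

When the volatility has no echoes, we can instead use induction over the number of switches that may follow each other quickly. This does not need Assumption~\ref{ass:tri}.

\begin{prop}\label{prop:time2}
If $\sigma$ does not depend on the delayed mode, then $|V(z)-V(z+\Delta)|\lesssim\rho(z)(\Delta+h)$ for every state $z$ and $0\leq\Delta\leq\delta$.
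\end{prop}

\noindent\emph{Proof.} For $k\geq1$ let
\[
\mu_k(z):=V(z)-\max\Big(V(z^{\beta_k})-\sum_{i=1}^kc_{\beta_{i-1},\beta_i}\Big),
\]
where the maximum is over all chains of $k$ switches starting from $\beta_0=b$. Then $\mu_1=\mu$. Also $\mu_m\geq\epsilon$, since a loop can be removed from any chain of $m$ switches. Lemma~\ref{lem:holder} and the probability bound in Lemma~\ref{lem:margin}(ii) hold for each $\mu_k$. It suffices to prove, for $k\leq m$ and every $\vartheta>0$, that
\begin{equation}\label{eq:ind}
D_r(z)\lesssim\rho(z)(r+h)\quad\text{and}\quad|V(z)-V(z+r)|\lesssim\rho(z)(r+h)\qquad\text{if }\mu_k(z)\geq\vartheta,\ r\leq\delta,
\end{equation}
with constants that may depend on $\vartheta$.

The first estimate for $\vartheta/2$ implies the second for $\vartheta$. Indeed, the argument of Step 1 above and~\eqref{eq:rhoz} give~\eqref{eq:hyp} with $R=\delta$ and $A\lesssim\rho(z)$. For $k=1$ the first estimate is Lemma~\ref{lem:margin}(ii).

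Suppose that~\eqref{eq:ind} holds for $k$, and let $\mu_{k+1}(z)\geq\vartheta$. Outside an event of probability at most $Cr$, the contact state $y=Z^z_\tau$ in~\eqref{eq:LS} has $\mu_{k+1}(y)\geq\vartheta/2$. If $\beta$ is its target, then $\mu_k(y^\beta)\geq\mu_{k+1}(y)$. The induction hypothesis therefore bounds the first bracket in~\eqref{eq:post} for $y$. The second bracket is at most $C\Delta$ by Lemma~\ref{lem:basic}(ii). On the exceptional event we use Lemma~\ref{lem:margin}(i). Thus~\eqref{eq:LS} and~\eqref{eq:Xi} give the first estimate for $k+1$.\qed

\section{The loss from a grid}\label{sec:grid}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:tri} hold and that the mode equals $b_0$ on $[-\delta,0)$. There are constants $C$ and $p$ such that every partition $\Pi$ with mesh at most $h\leq1/3$ satisfies
\[
0\leq V^*-V^\Pi\leq Ch\log^p(1/h).
\]
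This accuracy is attained by a control in which each switch is decided at least $h$ before it is made.
\end{thm}

\noindent\emph{Proof.} By Lemma~\ref{lem:basic}(i) we may assume that $h$ is small. Put $\ell:=\lambda^{-2}$. For $t<T$ let
\[
k(t):=\lceil2(T-t)/\delta\rceil\geq1.
\]
A switch that is decided at time $t$ will be made at the first point of $\Pi$ that is not smaller than $t+k(t)h$. Its \emph{lag} therefore lies in $[k(t)h,(k(t)+1)h]$. We take $h$ so small that all lags are at most $\ell$, that $8\ell\leq\delta$, and that $t+2\ell<T$ at every contact state (see Lemma~\ref{lem:margin}(iii)).

\medskip\noindent\textbf{Step 1} We construct the control. Write $\theta_j$ for the time at which the $j$th switch is decided and $\tau_j$ for the time at which it is made. The true mode $\xi$ changes at the times $\tau_j$ and drives $X$. The \emph{recorded} mode $\eta$ runs through the same values but changes at the times $\theta_j$. Let $Z_t$ be the state formed by the true path $X$ and the recorded modes. We call the times $\theta_j+\delta$ echo times.

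The operator waits until the first time $t$ that is an echo time, is equal to $T$, or is such that $Z_t$ is a contact state. If $t=T$, the construction ends. Otherwise she acts as follows, and then pauses until a time $\nu$, at which she starts waiting again.
\begin{enumerate}[(a)]
\item If $t=\theta_j+\delta$, she decides nothing, and $\nu:=\tau_j+\delta$.
\item If $Z_t$ is a contact state and $[t,t+\ell]$ contains no echo time, she decides to switch to the target. Then $\nu$ is the time at which this switch is made.
\item If $Z_t$ is a contact state and $t<\theta_j+\delta\leq t+\ell$, she decides to switch to the target, and $\nu:=\tau_j+\delta$.
\end{enumerate}
There is one exception. If (b) or (c) would call for a decision within $4\ell$ of the previous one, she \emph{gives up} and never switches again. The construction also ends if $\nu\geq T$.

Decisions, and hence echo times, are more than $4\ell$ apart. There are thus at most $C/\ell$ pauses. Each has length at most $2\ell$ and contains at most one echo time. In case (c) we have $t-\theta_j\geq\delta/2$, so $k(t)+1\leq k(\theta_j)$. The new lag $\Delta$ and the old lag $\Delta':=\tau_j-\theta_j$ therefore satisfy
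\begin{equation}\label{eq:order}
h\leq\Delta\leq\Delta'\leq Ch.
\end{equation}
In particular the new switch is made by time $\nu$.

Until the construction ends, all intervals $[\theta_j,\tau_j)$ and $[\theta_j+\delta,\tau_j+\delta)$ lie within pauses. While the operator waits, the true and recorded modes thus agree, both at present and with delay. So $Z$ then evolves without switching and without reaching contact, and $V(Z_t)+\int_0^tf$ is a martingale during each waiting period.

\medskip\noindent\textbf{Step 2} Consider a pause $[t,\nu]$ that starts from the state $z$, taken before any decision at $t$. Let $c$ be the cost of the switch decided at $t$, with $c=0$ in case (a). We claim that
\begin{equation}\label{eq:pause}
V(z)-\E\Big[\int_t^\nu f-c+V(Z_\nu)\Big|\mcF_t\Big]\lesssim\rho(z)h.
\end{equation}
In this step and the next, all expectations are conditional on $\mcF_t$. Note that $\nu$ is $\mcF_t$-measurable and that $\ell^{-1/2}=\lambda$.

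In case (a), the state $z$ is $\ell$-quiet and $\nu-t\leq Ch$. Lemma~\ref{lem:basic}(iii) gives $\E[V(Z_\nu)]\geq V(z+(\nu-t))-Ch$, and~\eqref{eq:pause} follows from Proposition~\ref{prop:time}. In case (b) we have $V(z)=V(z^\beta)-c$, where $\beta$ is the target, and the same argument applies to $z^\beta$.

\medskip\noindent\textbf{Step 3} In case (c), write $\theta_j+\delta=t+s$, so that $\nu=t+s+\Delta'$. Let $e$ be the mode before the $j$th switch. The recorded delayed mode equals $e$ on $[t,t+s)$, and the true delayed mode equals $e$ on all of $[t,\nu)$. As $\nu-t<\delta$, the delayed path on this interval is known at time $t$. Equation~\eqref{eq:sdde} with the modes $(\beta,e)$ is therefore an ordinary stochastic differential equation on $[t,\nu]$. After a shift of time it satisfies the conditions of Lemma~\ref{lem:move}, with $\rho=C\rho(z)$ and $x_0=X_t$. We use the notation of that lemma and continue $\tilde X$ by the same equation up to $\nu$.

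For a path $\omega$ on $[t,t+s]$, let $y(\omega)$ be the state at time $t+s$ that continues $z^\beta$ by $\omega$ without switching. Put
\[
G(\omega):=\int_t^{t+s}f(r,\beta,e,\omega_r,X_{r-\delta})dr+V(y(\omega)).
\]
By Lemma~\ref{lem:basic}(ii), $G$ is $C$-Lipschitz in the norm of Lemma~\ref{lem:move}. Since $\mu(z^\beta)\geq\kappa$, the probability that $\tau(z^\beta)<t+s$ is at most $Ce^{-1/(C\ell)}\leq Ch$. The martingale property up to contact and Lemma~\ref{lem:margin}(i) give $V(z^\beta)\leq\E[G(\bar X)]+Ch$. Hence, by Lemma~\ref{lem:move},
\begin{equation}\label{eq:c1}
V(z^\beta)-\E[G(\tilde X^\flat)]\lesssim\rho(z)h.
\end{equation}

The state $y:=y(\tilde X^\flat)$ is $\ell$-quiet. Its final jump is an increment of $\tilde X$ over a time $\Delta\leq Ch$, so $\E[\rho(y)]\lesssim\rho(z)$ by~\eqref{eq:Xi}. Proposition~\ref{prop:time} gives
\begin{equation}\label{eq:c2}
\E[V(y)-V(y+\Delta')]\lesssim\rho(z)h.
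\end{equation}
The path of $y+\Delta'$ differs from $\tilde X$ stopped at $t+s+\Delta$ only on $[t+s,t+s+\Delta)$. The expected distance between them in $\|\cdot\|_\nu$ is at most $Ch$. By~\eqref{eq:order} we can apply Lemma~\ref{lem:basic}(iii) on $[t+s+\Delta,\nu]$, and we obtain
\begin{equation}\label{eq:c3}
\E[V(y+\Delta')]\leq\E[V(\nu,\beta,\tilde X,\eta)]+Ch.
\end{equation}

It remains to account for the noise from the old mode on $[t,t+\Delta]$. Consider the problem started at time $t+\Delta$ in mode $\beta$, with switching forbidden before $\nu$. As mode history we take the recorded one, with the $j$th switch moved from $\theta_j$ to $\tau_j$. This change does not affect the value at time $\nu=\tau_j+\delta$. Let $\hat V$ be the value of this problem as a function of the path. For the constant continuation $\bar x$ of the path of $z$, and for the true path $X$, we have
\[
\hat V(\bar x)=\E\Big[\int_{t+\Delta}^\nu f(r,\beta,e,\tilde X_r,X_{r-\delta})dr+V(\nu,\beta,\tilde X,\eta)\Big],\qquad
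\E[\hat V(X)]=\E\Big[\int_{t+\Delta}^\nu f+V(Z_\nu)\Big].
\]
The first integral differs from the one in $G(\tilde X^\flat)$ by at most $Ch$. Thus \eqref{eq:c1}--\eqref{eq:c3} give $V(z^\beta)-\hat V(\bar x)\lesssim\rho(z)h$. Finally, $\E[\hat V(X)]\geq\hat V(\bar x)-Ch$ by the last assertion of Lemma~\ref{lem:basic}. Since $V(z)=V(z^\beta)-c$, this proves~\eqref{eq:pause}.

\medskip\noindent\textbf{Step 4} We add up the losses. Just after a decision the margin of $Z$ is at least $\kappa$. By Lemma~\ref{lem:margin}(ii), the probability that the operator ever gives up is at most $(C/\ell)e^{-1/(C\ell)}\leq Ch$. If she does, her conditional loss is at most $C$, by Lemma~\ref{lem:basic}(i). If the last pause ends at a time $\nu>T$, it is of type (a), so $\nu-T\leq Ch$. Replacing $V(Z_\nu)=g(X_\nu)$ by $g(X_T)$ then costs at most $Ch$ in expectation. The waiting periods cause no loss. By~\eqref{eq:pause} and~\eqref{eq:Xi}, the resulting control $u\in\mcU^\Pi$ satisfies
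\[
V^*-J(u)\lesssim\ell^{-1}\E[\rho(Z_T)]\,h+h\lesssim h.
\]
This completes the proof.\qed

\begin{thm}\label{thm:second}
Suppose that Assumption~\ref{ass:data} holds and that $\sigma$ does not depend on the delayed mode. Then the conclusion of Theorem~\ref{thm:main} holds, uniformly over all mode histories on $[-\delta,0)$.
\end{thm}

\noindent\emph{Proof.} Let $Z$ now be the true state. The operator waits for a contact time $t$. If $t\leq T-2h$, she switches to the target at the first point of $\Pi$ that is not smaller than $t+h$, and then starts waiting again. If $t>T-2h$, she makes no further switch, which costs at most $Ch$. Call this control $u$. It makes $N\leq T/h$ switches.

By~\eqref{eq:post}, Proposition~\ref{prop:time2} and Lemma~\ref{lem:basic}(ii), a switch decided at time $t$ causes a conditional loss $\lesssim\rho(Z_t)h$. The bound on $N$ and~\eqref{eq:Xi} give $\E[N\rho(Z_T)]\lesssim1+\E N$. Hence
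\[
V^*-J(u)\lesssim h(1+\E N).
\]
Any $m$ consecutive switches contain a loop and cost at least $\epsilon$. As in Lemma~\ref{lem:basic}(i), it follows that $\E N\leq C(1+V^*-J(u))$. For small $h$ we can absorb the resulting term into the left hand side.\qed

\section{Sharpness}\label{sec:ex}
Our first example shows that the order one is optimal and that Lipschitz rewards are not enough.

\begin{prop}\label{prop:ex1}
There is a time-homogeneous problem that satisfies the assumptions of Theorem~\ref{thm:main} and has $V^*-V^\Pi\geq h/3$ for all uniform grids with $h=2^{-l}$, $l\geq2$. If its terminal reward is replaced by $g(x)=-|x|$, then $V^*-V^\Pi\geq\sqrt{2h/(3\pi)}$.
\end{prop}

\noindent\emph{Proof.} Take $d=1$, $T=1$, $\delta=2/3$, $\mcI=\{0,1\}$, $b_0=0$, $\chi=0$ and $c_{0,1}=c_{1,0}=1/10$. Let $a=0$, $g=0$ and $\sigma=-f=\ett_{[\xi_t=\xi_{t-\delta}]}$. Write $Q:=\langle X\rangle_1$ for the time during which $\xi_t=\xi_{t-\delta}$. The reward is $-Q-N/10$. If $N\leq1$, then $Q\geq1/3$. Switching at times $0$ and $2/3$ gives $Q=0$ and $X=0$. Thus $-Q-N/10\leq-1/5$ always holds, and $V^*=-1/5$ for both choices of $g$.

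Every control on the grid has $Q\geq h/3$. This is clear if $\xi=0$ on $[0,h)$. Otherwise the delayed mode changes at time $2/3$, which lies in a grid cell at distance at least $h/3$ from both ends, while $\xi$ is constant on that cell. The first claim follows. For the second, let $S$ be the first time at which $\langle X\rangle$ reaches $h/3$. Then $X_S$ is centred Gaussian with variance $h/3$, and $\E|X_1|\geq\E|X_S|=\sqrt{2h/(3\pi)}$.\qed\medskip

The second example shows that the uniformity in Theorem~\ref{thm:second} is lost when the volatility has echoes.

\begin{prop}\label{prop:ex2}
There are data that satisfy Assumptions~\ref{ass:data} and~\ref{ass:tri}, and a constant $c_*>0$, with the following property. For every uniform grid with sufficiently small mesh $h$, there is a mode history on $[-\delta,0)$ with a single switch for which $V^*-V^\Pi\geq c_*\sqrt h$.
\end{prop}

\noindent\emph{Proof.} Take $d=2$, $T=\delta=1$, $\mcI=\{0,1\}$, $b_0=0$, $\chi=0$, $g=0$ and $c_{0,1}=c_{1,0}=1$. Let
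\[
dX^1_t=\xi_{t-1}dW^1_t,\qquad dX^2_t=\xi_{t-1}\xi_tdW^2_t,\qquad
f=\ett_{[t\geq1/2]}\big(2\xi_t(1+\phi(X^1_t))+|\phi(X^2_t)|\big),
\]
where $\phi(x):=\frac12\tanh(2x)$. Let the past mode be $1$ on $[-1,-1+h)$ and $0$ afterwards. Then $X$ is constant after time $h$.

An operator who has not switched before time $h$ can at best obtain $\phi(W^1_h)^+$. One who switches at time $0$, and not again before $h$, can at best obtain $\phi(W^1_h)+|\phi(W^2_h)|/2$. Since $\phi$ is odd, these have the same mean, and this mean is $V^\Pi$.

Now switch at time $h/2$ if $W^1_{h/2}>0$, and otherwise follow the first of the two strategies. The gain over $V^\Pi$ is
\[
\E\Big[\ett_{[W^1_{h/2}>0]}\Big(\tfrac12|\phi(W^2_h-W^2_{h/2})|-\phi(W^1_h)^-\Big)\Big].
\]
After division by $\sqrt h$, this tends to $\E\big[\ett_{[W^1_{1/2}>0]}\big((W^1_1-W^1_{1/2})^--(W^1_1)^-\big)\big]>0$.\qed\medskip

Our results concern the number of decision dates. The error made in simulating $X$ between these dates has to be controlled separately. We have not tried to minimize $p$, and we do not know whether the logarithm is needed. We also do not treat the Poisson jumps and general state resets allowed in~\cite{P}. These can produce several echoes very close to each other, whereas the proof of Theorem~\ref{thm:main} uses that echoes are separated.

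\end{document}
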